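# On the Value of Other Samples and Past Rounds in Byzantine Federated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In distillation-based federated learning, a server combines client predictions on an unlabeled dataset. Classical defences treat each sample separately, while the ExpGuard defence of Roux, Zimmer and Pokutta also uses other samples and past rounds. We determine what these two sources of information are worth. Our measure is the factor by which the cross-entropy of the aggregate on the unknown true labels can exceed that of the worst honest client. With $f$ byzantine clients among $N$, the optimal factor for sample-wise defences is $\Gamma=(N-f)/(N-2f)$, which diverges as $f$ approaches $N/2$. A server that sees all samples achieves the factor $2$ for every honest majority, using one weight per client. No smaller constant works, even against attacks confined to the convex hull of the honest predictions. In contrast, seeing only the past does not improve on $\Gamma$ at all, unless an additive error $\varepsilon$ is allowed. The optimal factor is then $\Theta(\min\{\Gamma,\log\log(1/\varepsilon)\})$.

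## 1 Introduction

In FedDistill, clients send class probabilities for a public dataset, and the server trains on an aggregate of them. Roux et al. (2025) study this protocol when some clients are byzantine. They observe that the geometric median and Cronus use only the current sample. Their defence, ExpGuard, gives each client a weight based on its behavior on other samples and in past rounds, and it performs better in their experiments. Their theory covers the plain mean and compares it with the mean of the honest clients.

This leaves a basic question. *If every honest client predicts the true labels well, how well can the aggregate predict them, and how much do other samples and past rounds help?* The server sees no labels and cannot evaluate any client. Moreover, the cross-entropy is unbounded and has no triangle inequality, so the usual majority arguments do not apply.

Let $\Gamma=(N-f)/(N-2f)$. Our contributions are the following.

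1. We show that the best sample-wise defence inflates the honest loss by exactly $\Gamma$. In the experimental setting of Roux et al., $N=20$ and $f=9$, so $\Gamma=5.5$.
2. We prove that there are client weights, depending only on the predictions, whose weighted mean has at most **twice the loss of the median client, simultaneously for all true labels**. An aggregate of the form used by ExpGuard therefore suffices, although the weights of ExpGuard have no such guarantee.
3. We show that the constant $2$ is optimal over all defences, even against the obfuscated HIPS attacks of Roux et al.
4. We show that defences which see only the past have optimal factor exactly $\Gamma$. With additive error $\varepsilon$, the factor becomes $\Theta(\min\{\Gamma,\log\log(1/\varepsilon)\})$, and closed-form weights attain the second term.

**Outline.** Section 2 reviews earlier work and Section 3 defines the setting. Section 4 analyzes existing defences. Section 5 treats other samples, HIPS attacks and past rounds in turn. All proofs are in Appendix A.

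## 2 Related Work

**Byzantine FedDistill and FedAVG.** Cronus is due to Chang et al. (2019), and ExpGuard and HIPS to Roux et al. (2025). For gradient aggregation, Alistarh et al. (2018) and Karimireddy et al. (2021) show that history helps under stochastic assumptions. Kane et al. (2024) study robust mean estimation when coordinates arrive online. Allouah et al. (2023) prove a lower bound of $f/(N-2f)$ on the Euclidean robustness coefficient. Our sample-wise lower bound adapts this kind of indistinguishability argument.

**Aggregating an accurate majority.** In a metric space, if most inputs are within distance $\rho$ of an unknown point, one can find a point within $O(\rho)$ of it (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016). We borrow the median-distance score from this work. Minsker (2015) analyzes the geometric median, and Cambus et al. (2026) study related guarantees in federated learning. These results need a metric.

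Closest to our question, Qian & Ge (2026) consider the KL divergence. They show that the geometric median induced by $\sqrt{\mathrm{KL}}$ can require a fraction of accurate inputs close to one, and they control KL indirectly through Hellinger aggregation. Our Theorem 3 needs only a bare majority and has the optimal uniform constant.

**Matchings and equilibria.** Equally many red and blue points in Euclidean space can be matched so that the balls having the pairs as diameters share a point (Huemer et al., 2019, in the plane; Pirahmad et al., 2021, in general). We need an analogue in which the inner product depends on the common point. We prove it by combining assignment duality with the fixed-point argument for market equilibria (Debreu, 1956).

## 3 Preliminaries

There are $N$ clients, at most $f$ of them byzantine, with $1\le f<N/2$. There are $M$ samples and $c$ classes. When several rounds are considered, a sample is a pair of a round and a public input. A *table* assigns to each sample $x\in[M]$ a vector in the simplex $\Delta_c$.

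Client $i$ sends a table $Y_i$. The ground truth $Z$ is an arbitrary unknown table, and the loss is
$$
\mathcal L(Z,Y)=\frac1M\sum_{x=1}^M \mathrm{KL}\big(Z(x)\,\|\,Y(x)\big).
$$
This is the cross-entropy if $Z$ is one-hot, and the excess cross-entropy in general. Logarithms are natural. For $p\in\Delta_N$ we write $Y_p=\sum_ip_iY_i$. For an $M\times c$ array $F$ we write $\langle F\rangle=\frac1M\sum_{x,j}F(x,j)$, and operations on arrays are entrywise. With two classes, a prediction is identified with the probability of class $1$.

**Accuracy.** A defence is a deterministic map from $(Y_1,\dots,Y_N)$ to a table $\hat Y$, defined for all $M$ and $c$. It is *$(C,\varepsilon)$-accurate* if, for all inputs, all $Z$, and all honest sets $\mathcal H$ of at least $N-f$ clients,
$$
\mathcal L(Z,\hat Y)\le C\,r+\varepsilon,\qquad\text{where } r=\max_{i\in\mathcal H}\mathcal L(Z,Y_i).
$$

**Three kinds of defences.** A defence is

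- *sample-wise* if it applies one map to $(Y_1(x),\dots,Y_N(x))$ for each $x$;
- *online* if $\hat Y(x)$ depends only on the predictions for samples $1,\dots,x$;
- *joint* if it is unrestricted.

All three may depend on $N,f,M,c$ and $\varepsilon$. Let $C_{\rm sw}(\varepsilon)\ge C_{\rm on}(\varepsilon)\ge C_{\rm joint}(\varepsilon)$ be the infima of the achievable factors $C$.

## 4 The Limits of Existing Defences

The mean, the geometric median and Cronus are sample-wise, so the following lower bound applies to them.

**Theorem 1.** *For all $\varepsilon\ge0$, we have $\Gamma\,(1-\varepsilon/\log 2)\le C_{\rm sw}(\varepsilon)\le\Gamma$.*

Whenever $N-2f$ honest clients are undecided on a sample, the byzantine clients can produce a tie. Different honest clients may be undecided on different samples. Each of them then pays rarely, while the server pays every time.

ExpGuard escapes this argument, but it has a different weakness. Starting from uniform weights, it outputs $Y_p$ with $p_i\propto e^{-\sigma_i}$. The score $\sigma_i$ sums, over all samples, the distance of client $i$ from a central prediction. We take the center to be the geometric median or the mean. For two classes, the latter gives the distance along the leading eigenvector that is used in ExpGuard+Filter.

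**Proposition 2.** *With either score, one step of ExpGuard is not $(C,\varepsilon)$-accurate for any finite $C$ and $\varepsilon$, even for $f=1$.*

A byzantine client can obtain almost all the weight by being central on most samples, and then use it on the others.

## 5 Using Other Samples and Past Rounds

### 5.1 Other samples: pairing the clients

We choose weights under which every client has a partner that deviates from the aggregate in an opposing direction. More precisely, we seek $p\in\Delta_N$ and a permutation $\pi$ of the clients such that
$$
\left\langle \frac{(Y_i-Y_p)(Y_{\pi(i)}-Y_p)}{Y_p}\right\rangle\le0\qquad\text{for all } i. \tag{1}
$$
This condition involves no labels. Nevertheless, it bounds the loss of $Y_p$ by the sum of the losses of any two partners, and an honest majority always contains a client together with its partner.

**Theorem 3.** *For all tables $Y_1,\dots,Y_N$ there are $p\in\Delta_N$ and a permutation $\pi$ such that*
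$$
\mathcal L(Z,Y_p)\le \mathcal L(Z,Y_i)+\mathcal L(Z,Y_{\pi(i)})\qquad\text{for all } Z \text{ and all } i. \tag{2}
$$
*Consequently, if $\mathcal L_{(1)}\le\dots\le\mathcal L_{(N)}$ are the client losses under any $Z$, then*
$$
\mathcal L(Z,Y_p)\le\min_{k\in[N]}\big(\mathcal L_{(k)}+\mathcal L_{(N+1-k)}\big)\le 2\,\mathcal L_{(\lfloor N/2\rfloor+1)}.
$$
*In particular, $C_{\rm joint}(0)\le2$.*

The weights do not depend on $f$, and the predicted probabilities need no lower bound. Taking $Z$ to be the honest mean bounds the excess loss that the Loss Maximization Attack of Roux et al. tries to maximize.

The theorem also gives a median trick for KL. Suppose that an estimator has loss at most $r$ with probability at least $\frac12+\gamma$. By Hoeffding's inequality, the weighted mean of $N$ independent runs has loss at most $2r$ with probability at least $1-e^{-2\gamma^2N}$. No validation data are needed.

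### 5.2 HIPS attacks force the factor two

In a HIPS attack, every byzantine prediction lies in the convex hull of the honest predictions for the same sample. This restriction does not lower the optimal constant.

**Theorem 4.** *Let $n=\lfloor\Gamma\rfloor-1\ge2$. Every $(C,0)$-accurate defence has $C\ge2-9/\log n$. This holds even if accuracy is required only for two classes, one-hot labels and HIPS attacks. Hence $\sup_{N,f}C_{\rm joint}(0)=2$.*

### 5.3 Past rounds

An online defence must commit before it sees the remaining predictions. Its loss, and that of each client, is still averaged over the whole sequence.

**Theorem 5.** *We have $C_{\rm on}(0)=\Gamma$. For $0<\varepsilon\le e^{-8}$,*
$$
C_{\rm on}(\varepsilon)=\Theta\big(\min\{\Gamma,\ \log\log(1/\varepsilon)\}\big),
$$
*with absolute implied constants.*

Thus memory is of no use for a purely multiplicative guarantee. With any fixed additive error, it removes the divergence at $f=N/2$, which sample-wise defences cannot avoid. The lower bound instance consists of several rounds, and the proof allows the server to see the whole current round.

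The $\log\log$ bound is attained by the following rule. It uses the cumulative squared Hellinger distance
$$
h_x(Y,Y')=\frac1M\sum_{s\le x}\big\|\sqrt{Y(s)}-\sqrt{Y'(s)}\big\|_2^2 .
$$

> **Algorithm 1: Inverse-square weights** (parameter $0<\delta\le1$)
>
> For $x=1,\dots,M$:
> 1. Set $d_i^x=\delta+{}$ the $(\lfloor N/2\rfloor+1)$-th smallest value of $h_x(Y_i,Y_k)$ over $k\in[N]$.
> 2. Choose $p^x\in\Delta_N$ with $p_i^x\propto(d_i^x)^{-2}$.
> 3. Output $\hat Y(x)=\sum_ip_i^x\,Y_i(x)$.

**Proposition 6.** *There is an absolute constant $C_0\geq 1$ such that Algorithm 1 satisfies*
$$
\mathcal L(Z,\hat Y)\le C_0\,(r+\delta)\big(1+\log_2\log_2(3/\delta)\big).
$$
*Using the final weights $p^M$ on all samples gives a joint defence with loss at most $C_0(r+\delta)$. Both take $O(N^2Mc)$ operations.*

## 6 Discussion

The two sources of information used by ExpGuard have different worst-case values:

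| Information | Optimal factor, $\varepsilon=0$ | Optimal factor, $0<\varepsilon\le e^{-8}$ |
|---|---|---|
| Current sample | $\Gamma$ | $(1-O(\varepsilon))\,\Gamma$ |
| Current and past samples | $\Gamma$ | $\Theta(\min\{\Gamma,\log\log(1/\varepsilon)\})$ |
| All samples | at most $2$, tending to $2$ as $\Gamma\to\infty$ | at most $2$ |

These guarantees concern the distillation targets and do not include the student's error in fitting them. We have not determined $C_{\rm joint}$ for each fixed $(N,f)$.

We also do not know a polynomial-time algorithm for the weights of Theorem 3. For positive tables and a fixed $\pi$, condition (1) is convex in $p$ and can be checked in $O(NMc)$ operations, but there are $N!$ permutations. Proposition 6 gives an efficient alternative with a large, unoptimized constant.

## References

- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
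- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: a recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
- M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.
- H. Chang, V. Shejwalkar, R. Shokri, A. Houmansadr. Cronus: robust and heterogeneous collaborative learning with black-box knowledge transfer. arXiv:1912.11279, 2019.
- J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, G. Zbaganu. Relative entropy under mappings by stochastic matrices. Linear Algebra Appl., 1993.
- G. Debreu. Market equilibrium. PNAS, 1956.
- K. Fan, I. Glicksberg, A. J. Hoffman. Systems of inequalities involving convex functions. Proc. AMS, 1957.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
- C. Huemer, P. Pérez-Lantero, C. Seara, R. I. Silveira. Matching points with disks with a common intersection. Discrete Math., 2019.
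- D. M. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. SODA, 2024.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- S. Minsker. Geometric median and robust estimation in Banach spaces. Bernoulli, 2015.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- O. Pirahmad, A. Polyanskii, A. Vasilevskii. Intersecting diametral balls induced by a geometric graph. arXiv:2108.09795, 2021.
- J. Qian, S. Ge. $(\alpha,\beta)$-Stability for boosting vector-valued prediction. arXiv:2602.18866, 2026.
- C. Roux, M. Zimmer, S. Pokutta. On the Byzantine-resilience of distillation-based federated learning. ICLR, 2025. arXiv:2402.12265.

## A Theoretical Results

We repeatedly use $y\le-\log(1-y)$ for $y\in[0,1]$, and $-\log(1-y)\le2y$ for $y\in[0,\frac12]$. The *total loss* is $M\mathcal L$.

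### A.1 Sample-wise defences and ExpGuard

We need two published facts.

- **(F1)** Let $g_1,\dots,g_m$ be real convex functions on a convex set. Either all are negative at some common point, or some convex combination of them is nonnegative everywhere (Fan et al., 1957).
- **(F2)** If any two rows of a stochastic matrix $W$ are within total variation distance $\eta$, then $\mathrm{KL}(PW\|QW)\le\eta\,\mathrm{KL}(P\|Q)$ for all $P,Q$ (Cohen et al., 1993).

**Lemma 7.** *For all $y_1,\dots,y_N\in\Delta_c$ there is $o\in\Delta_c$ such that, for all $z\in\Delta_c$ and all sets $S$ of $N-f$ clients,*
$$
\mathrm{KL}(z\|o)\le\frac{\Gamma}{N-f}\sum_{i\in S}\mathrm{KL}(z\|y_i).
$$

*Proof.* Consider only pairs $\theta=(z,S)$ with a finite right side, and let $g_\theta(o)$ be the left side minus the right side.

Draw $\theta$ from any finitely supported distribution. Given $\theta$, draw a class $J\sim z$ and, independently, a uniform client $i\in S$. Uniform distributions on two sets of size $N-f$ are within total variation distance $f/(N-f)=1-1/\Gamma$. Applying (F2) to the posterior of $\theta$ given $J$ and to its prior gives $I(i;J)\le(1-1/\Gamma)\,I(\theta;J)$. Therefore, with $\bar z=\mathbb Ez$,
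$$
\mathbb E\,\mathrm{KL}(z\|y_i)\ge I(\theta;J\mid i)=I(\theta;J)-I(i;J)\ge\frac{I(\theta;J)}{\Gamma}=\frac{\mathbb E\,\mathrm{KL}(z\|\bar z)}{\Gamma}.
$$
That is, $\mathbb Eg_\theta(\bar z)\le0$.

Fix $\eta>0$. Mixing $\bar z$ with a little of the uniform distribution gives a strictly positive $o$ with $\mathbb Eg_\theta(o)<\eta$. By (F1) on the open simplex, any finitely many of the closed sets $\{o\in\Delta_c:g_\theta(o)\le\eta\}$ intersect. By compactness, these sets have a common point over all $\theta$ and all $\eta>0$. ∎

*Proof of Theorem 1.* For the upper bound, apply Lemma 7 to each sample with a fixed $S\subseteq\mathcal H$, and average.

For the lower bound, let $F,F'$ be disjoint sets of $f$ clients. In the input $y^{F,F'}$, the clients in $F$ predict $0$, those in $F'$ predict $1$, and the others predict $\frac12$. Let $q(F,F')$ be the output of the defence on this input.

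Given a byzantine set $\mathcal B$ of size $f$, form a dataset with two samples for every $f$-set $F$ disjoint from $\mathcal B$: the input $y^{\mathcal B,F}$ with label $1$, and the input $y^{F,\mathcal B}$ with label $0$. Each honest client predicts $\frac12$ on a fraction $1/\Gamma$ of the samples and is exact on the others. So $r=(\log2)/\Gamma$.

The loss of the defence, averaged over $\mathcal B$, is the average over $(F,F')$ of $-\frac12\log(q(1-q))\ge\log2$. For some $\mathcal B$, accuracy therefore implies $\log2\le C(\log2)/\Gamma+\varepsilon$. ∎

*Proof of Proposition 2.* Let $n=N-1$ and $M=(4n+1)m$, and let all labels be $1$. Each of $n$ honest clients predicts $\frac12$ on its own block of $4m$ samples and $1$ elsewhere. The byzantine client predicts $0$ on the remaining $m$ samples and $1$ elsewhere. Then $r\le\log2$.

Exactly one client deviates from $1$ on each sample. With the geometric median, honest scores are $2\sqrt2\,m$ and the byzantine score is $\sqrt2\,m$. With the mean, the difference between these scores is multiplied by $1-2/N\ge\frac13$. In both cases the honest clients have total weight at most $ne^{-m/3}$. The loss is thus at least $(m/3-\log n)/(4n+1)$, which is unbounded in $m$. ∎

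### A.2 The factor two

**Lemma 8 (Pairing).** *Let $G(p)$ be a symmetric $N\times N$ matrix depending continuously on $p\in\Delta_N$, with $p^\top G(p)\,p\le0$ for all $p$. Then there are $p\in\Delta_N$ and a permutation $\pi$ with $G_{i\pi(i)}(p)\le0$ for all $i$.*

*Proof.* Let $\tau(p)=\min_\pi\sum_iG_{i\pi(i)}(p)$, and define
$$
U(p)=\Big\{u\in\mathbb R^N:\ u_i+u_k\le G_{ik}(p)\text{ for all } i,k\in[N],\quad 2\sum_iu_i=\tau(p)\Big\}.
$$
By duality for the assignment problem, there are $v,w$ with $v_i+w_k\le G_{ik}(p)$ and $\sum_i(v_i+w_i)=\tau(p)$. Since $G(p)$ is symmetric, $(v+w)/2\in U(p)$. Thus $U$ has nonempty convex values, and its graph is closed by continuity. The constraints with $i=k$ bound each $u_i$ from above, and the equality then bounds it from below. So all the sets $U(p)$ lie in one compact box $Q$.

Apply Kakutani's fixed-point theorem on $\Delta_N\times Q$ to
$$
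(p,u)\mapsto\Big(\operatorname*{argmax}_{q\in\Delta_N}q^\top u\Big)\times U(p).
$$
We obtain $p$ and $u\in U(p)$ with $p^\top u=\max_iu_i$. Hence
$$
2\max_iu_i=\sum_{i,k}p_ip_k(u_i+u_k)\le p^\top G(p)\,p\le0 .
$$
Let $\pi$ attain $\tau(p)$. The inequalities $u_i+u_{\pi(i)}\le G_{i\pi(i)}(p)$ sum to an equality, so each is an equality. Therefore $G_{i\pi(i)}(p)\le0$. ∎

*Proof of Theorem 3.* Suppose first that all entries of all $Y_i$ are positive. Set
$$
G_{ik}(p)=\Big\langle\frac{Y_iY_k}{Y_p}\Big\rangle-1=\Big\langle\frac{(Y_i-Y_p)(Y_k-Y_p)}{Y_p}\Big\rangle .
$$
This matrix is symmetric and continuous in $p$, and $p^\top G(p)\,p=\langle Y_p\rangle-1=0$. Lemma 8 gives $p$ and $\pi$ satisfying (1). For any $Z$, apply $\log t\le t-1$ on the entries where $Z>0$:
$$
\mathcal L(Z,Y_p)-\mathcal L(Z,Y_i)-\mathcal L(Z,Y_{\pi(i)})
=\Big\langle Z\log\frac{Y_iY_{\pi(i)}}{Y_p\,Z}\Big\rangle
\le G_{i\pi(i)}(p)\le0 .
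$$
This is (2).

For general tables, apply the above to $(1-\eta)Y_i+\eta/c$. This raises each client's loss by at most $-\log(1-\eta)$. Choose a sequence $\eta\to0$ along which $\pi$ is constant and $p$ converges. Inequality (2) passes to the limit for every $Z$, because $\mathcal L(Z,\cdot)$ is lower semicontinuous.

Finally, let $A$ consist of the $k$ best clients under $Z$, and $A'$ of the $N+1-k$ best. Since $|A|+|A'|>N$, some $i\in A$ has $\pi(i)\in A'$. This gives the bound $\mathcal L_{(k)}+\mathcal L_{(N+1-k)}$. The remaining claims follow by taking $k=\lfloor N/2\rfloor+1\le N-f$. ∎

*Proof of Theorem 4.* We may assume $C\le2$. Split $N-f$ clients into $n$ *row groups*, each of size at least $N-2f$. Split the other $f=(\Gamma-1)(N-2f)\ge n$ clients into $n$ nonempty *column groups*. The samples form an $n\times n$ grid.

- Row group $j$ predicts $1/n$ on row $j$ and $1/n^2$ elsewhere.
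- Column group $l$ predicts $1/n^2$ on column $l$ and $1/n$ elsewhere.

Let $q(x)$ be the output of the defence. We consider two scenarios for this one input.

In the first, all labels are $0$ and the row groups are honest. Each honest client has total loss at most $2(1+1)=4$. Hence $\sum_xq(x)\le4C\le8$, and on some row $j$ the average of $q$ is at most $8/n^2$.

In the second, the labels are $1$ exactly on row $j$. The honest clients are row group $j$ and all column groups, which together have at least $N-f$ members. Each has total loss at most $(n+1)\log n+2n\le n(\log n+3)$. By Jensen's inequality, the defence has total loss at least $n\log(n^2/8)$. Therefore
$$
C\ge\frac{2\log n-\log8}{\log n+3}\ge2-\frac9{\log n}.
$$
In both scenarios, the values $1/n$ and $1/n^2$ both occur among the honest predictions on every sample. So both are HIPS attacks. ∎

### A.3 Online defences

Let $\phi(z,y)=z\log(z/y)-z+y$, with the usual conventions at zero, so that $\mathcal L(Z,Y)=\langle\phi(Z,Y)\rangle$. From $\log t\le t-1$ we get
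$$
(\sqrt z-\sqrt y)^2\le\phi(z,y)\le(z-y)^2/y. \tag{3}
$$
The next lemma substitutes for the triangle inequality.

**Lemma 9.** *Let $z,o,a,b\ge0$ and $\Lambda\ge2$, with $b\le2\Lambda^4o$. Then*
$$
\phi(z,o)\le55\,\phi(z,a)+\phi(z,b)+35\Lambda\,(\sqrt a-\sqrt o)^2 .
$$

*Proof.* If $o=0$, then $b=0$ and the claim is trivial. Assume that $o>0$ and that the right side is finite. Put $s=(\sqrt z-\sqrt o)^2$ and $t=(\sqrt a-\sqrt o)^2$. Note that $z>16o$ implies $z\le2s$, and $a>16o$ implies $a\le2t$.

**Case 1:** $z\le16o$. By (3), $\phi(z,o)\le(\sqrt{z/o}+1)^2s\le25s$.

**Case 2:** $z>16o\ge a$. Then $\phi(z,o)\le\phi(z,a)+z\log16+o\le\phi(z,a)+6s$.

**Case 3:** $z,a>16o$. Since $b\le\Lambda^5o$, we have $\phi(z,o)\le\phi(z,b)+o+5z\log\Lambda$. Here $o\le2s$. Also, $\phi(z,\Lambda a)\ge0$ gives $z\log\Lambda\le\phi(z,a)+\Lambda a\le\phi(z,a)+2\Lambda t$.

In every case, $\phi(z,o)\le25s+5\phi(z,a)+\phi(z,b)+10\Lambda t$. Finally, $s\le2\phi(z,a)+2t$ by (3), and $50\le25\Lambda$. ∎

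Let $\bar Y_{\mathcal H}$ be the honest mean, $R=\min\{4r,2\}+\delta$, and $d_*^x=\min_id_i^x$. Note that $d_*^x$ is nondecreasing in $x$.

**Lemma 10.** *Algorithm 1 has the following properties.*

1. *For every $x$, we have $\delta\le d_*^x\le R$ and $\bar Y_{\mathcal H}(x)\le2(R/d_*^x)^2\,\hat Y(x)$ entrywise.*
2. *For every $t\in[M]$, some honest client $a$ satisfies $h_t(Y_a,\hat Y)\le576\,d_*^t$.*

*Proof.* The function $\sqrt{h_x}$ is a pseudometric, $h_x\le2$, and $h_x(Z,Y)\le\mathcal L(Z,Y)$ by (3). Honest clients $i,k$ therefore satisfy $h_x(Y_i,Y_k)\le\min\{4r,2\}$. Since they form a majority, $d_i^x\le R$ for honest $i$. Each honest weight is then at least $(d_*^x/R)^2/N$, which proves part 1.

Let $S_i^x=\{k:h_x(Y_i,Y_k)\le d_i^x-\delta\}$. Each such set is a strict majority. If $i$ attains $d_*^x$, the triangle inequality gives $d_k^x\le4d_*^x$ for all $k\in S_i^x$. Hence $\sum_k(d_k^x)^{-2}\ge N/(32(d_*^x)^2)$, and
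$$
p_i^x\le\frac{32}N\Big(\frac{d_*^x}{d_i^x}\Big)^2\qquad\text{for all } i. \tag{4}
$$

Fix $t$, let $i_*$ attain $D=d_*^t$, and choose an honest $a\in S_{i_*}^t$. For $x\le t$, put $u_i^x=h_x(Y_i,Y_a)$, with $u_i^0=0$. The sets $S_i^x$ and $S_{i_*}^t$ intersect, so
$$
u_i^x\le\big(\sqrt{d_i^x}+2\sqrt D\big)^2\le9\max\{d_i^x,D\}. \tag{5}
$$
Since $d_*^x\le\min\{d_i^x,D\}$, inequalities (4) and (5) give $p_i^x\le\frac{32}N\min\{1,9D/u_i^x\}^2$. By convexity of the squared Hellinger distance,
$$
h_t(Y_a,\hat Y)\le\sum_i\sum_{x\le t}p_i^x\,(u_i^x-u_i^{x-1})\le32\int_0^\infty\min\{1,9D/u\}^2\,du=576D .
$$
The second inequality holds because the integrand is nonincreasing. ∎

*Proof of Proposition 6.* Let $\Lambda_s=2^{2^s}$. Partition the samples into the blocks
$$
I_0=\{x:d_*^x>R/4\},\qquad I_s=\{x:R/\Lambda_s^2<d_*^x\le R/\Lambda_s\}\quad(s\ge1).
$$
Since $R/d_*^x\le3/\delta$, at most $1+\log_2\log_2(3/\delta)$ blocks are nonempty.

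Fix a nonempty block $I_s$, let $t=\max I_s$, and take $a$ from Lemma 10. On this block, $\bar Y_{\mathcal H}\le2\Lambda_s^4\hat Y$. Moreover, $\Lambda_sd_*^t\le2R$, and $\mathcal L(Z,\bar Y_{\mathcal H})\le r$ by convexity. Apply Lemma 9 entrywise to $Z,\hat Y,Y_a,\bar Y_{\mathcal H}$. The contribution of the block to $\mathcal L(Z,\hat Y)$ is at most
$$
56r+35\cdot576\cdot2R=O(r+\delta).
$$
Summing over the blocks proves the first claim.

For the second claim, let $p=p^M$ and $D=d_*^M$, and take $a$ as above with $t=M$. By (4) and (5), $h_M(Y_a,Y_p)\le\sum_ip_iu_i^M\le288D$. As in Lemma 10, $\bar Y_{\mathcal H}\le2(R/D)^2Y_p$. Lemma 9 with $\Lambda=2R/D$ now gives $\mathcal L(Z,Y_p)=O(r+\delta)$.

Updating the distances and their medians takes $O(N^2c)$ operations per sample. ∎

*Proof of Theorem 5.* **Upper bounds.** Theorem 1 gives $C_{\rm on}(\varepsilon)\le\Gamma$. For $\varepsilon>0$, use Proposition 6 with $\delta=(\varepsilon/(2C_0))^2$. Since $1+\log_2\log_2(3/\delta)\le2/\sqrt\delta$, the additive term is at most $\varepsilon$. The factor is $O(\log\log(1/\varepsilon))$.

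**The instance.** Consider a $(C,\varepsilon)$-accurate online defence. Fix integers $K\ge1$ and $\beta\ge2$, and a real $\ell\ge1$. For $k\in[K]$, put
$$
n_k=\beta^k,\qquad \ell_k=\ell\beta^{K-k},\qquad V=n_k\ell_k=\ell\beta^K .
$$
There are $K$ rounds of $\beta^K$ samples each, so $M=K\beta^K$. In round $k$, exactly $n_k$ samples are *active*. On inactive samples, the label and all predictions are $0$. Assume for now that
$$
\varepsilon M\le e^{-\ell_1}. \tag{6}
$$

Let $\mathcal B$ be a set of $f$ clients that always predict $0$. Arrange the other $N-f$ clients on a cycle, and let $Q_1,\dots,Q_K$ be consecutive arcs of $N-2f$ clients each. Every client lies in at most $\lceil K/\Gamma\rceil$ arcs.

On the active samples of round $j$, a client $i\notin\mathcal B$ predicts $e^{-\ell_k}$, where $k$ is the smallest index with $k\ge j$ and $i\in Q_k$. If there is no such index, it predicts $1$.

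**The output in round $k$ is small.** Modify the input by setting all predictions after round $k$ to $0$. This does not change the output $q(x)$ in round $k$. For the modified input, let all labels be $0$, and let $\mathcal B\cup Q_k$ be the honest set, which has $N-f$ members.

Clients in $Q_k$ predict at most $e^{-\ell_k}$ on at most $2n_k$ active samples. Their total loss is thus at most $4n_ke^{-\ell_k}$, and that of the clients in $\mathcal B$ is zero. By accuracy and (6), the average of $q(x)$ over the active samples of round $k$ is at most $(4C+1)e^{-\ell_k}$.

**Small outputs are costly.** Return to the original input. Let all active samples have label $1$, and let $\mathcal B$ be byzantine. By Jensen's inequality, the defence has total loss at least
$$
\sum_{k=1}^Kn_k\big(\ell_k-\log(4C+1)\big)\ge KV\Big(1-\frac{\log(4C+1)}\ell\Big).
$$
For each arc $Q_k$ that contains it, an honest client pays at most $\ell_k\sum_{j\le k}n_j\le V\beta/(\beta-1)$. It pays nothing else. Since $\varepsilon M\le1\le KV/\ell$, accuracy implies
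$$
C\,\Big\lceil\frac K\Gamma\Big\rceil\,\frac\beta{\beta-1}\ \ge\ K\Big(1-\frac{1+\log(4C+1)}\ell\Big). \tag{7}
$$

**Choice of parameters.** If $\varepsilon=0$, then (6) always holds. Take $K=N-f$, so that $K/\Gamma=N-2f$ is an integer. Letting $\beta,\ell\to\infty$ in (7) gives $C\ge\Gamma$.

If $0<\varepsilon\le e^{-8}$, take
$$
K=\big\lfloor\min\{\Gamma,\log_8\log(1/\varepsilon)\}\big\rfloor\ge1,\qquad\beta=2,\qquad\ell=6K .
$$
Then $\ell_1+\log M\le4K2^K\le8^K\le\log(1/\varepsilon)$, so (6) holds. If $C\le K$, then $1+\log(4C+1)\le3K$, and (7) gives $2C\ge K/2$. Hence $C\ge K/4$ in every case, which is $\Omega(\min\{\Gamma,\log\log(1/\varepsilon)\})$. ∎
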